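\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\Aop}{\mathbb{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tk}{\tilde{\kappa}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[A short proof for polynomial regression]{A short convergence analysis of the
function-on-function polynomial regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

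\begin{abstract}
Gupta and Sivananthan bounded the estimation and prediction errors of spectral
regularization in function-on-function polynomial regression, under a general source
condition. We give a short, self-contained proof of their theorem. It uses the Lipschitz
continuity of the functions $x\mapsto x^{\gamma}$, $\gamma\le1$, on $[1,\infty)$, and a
computation of second moments. No concentration inequality or operator monotonicity is
needed. The proof also bounds the mean squared error, and it covers all regularization
parameters $\lambda\gtrsim 1/n$, a range whose exponent cannot be improved. The matching
lower bound is obtained by comparing the volumes of two balls.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns polynomial regression in which the input and the response are both
curves. Our purpose is to give a short proof of the convergence rates that Gupta and
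Sivananthan \cite{GS} found for the following model.

\subsection{Polynomial regression model}
Fix a degree $p$ and compact sets $S_1,S_2\subset\mathbb{R}$. A random input
$X\in L^2(S_1)$ produces the response
\begin{equation}\label{model}
Y(t)=\beta_0^*(t)+\sum_{l=1}^{p}\int_{S_1^l}\beta_l^*(t,s_1,\dots,s_l)
\prod_{j=1}^{l}X(s_j)\,ds_1\cdots ds_l+\epsilon(t),\qquad t\in S_2 .
\end{equation}
The square-integrable slope $\beta^*=(\beta_0^*,\dots,\beta_p^*)$ is to be estimated from
$n$ independent copies of $(X,Y)$. In the notation recalled below, the main result
\cite[Theorem 3.4]{GS} says that for $0\le s\le\frac12$ the regularized estimator
satisfies, with probability at least $1-\delta$,
\begin{equation}\label{target}
\begin{split}
\|(\Aop^*\Aop)^s(\hat\beta_\lambda-\beta^*)\|_{\LL}\lesssim{}&
\lambda^{s-\frac12}\sqrt{\frac{\N(\lambda)}{n}}+\varphi(\lambda)\lambda^s\\
&+\lambda^{s-\frac12}\bigg[\frac{2\tk^2}{n\sqrt\lambda}
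+\sqrt{\frac{4\tk^2\N(\lambda)}{n}}\bigg]\log\frac2\delta .
\end{split}
\end{equation}
Here $s=0$ is the estimation error and $s=\frac12$ is the prediction error. The constant
that \cite{GS} obtains in the first term is proportional to $\delta^{-1/2}$. The proof
there uses three hypotheses that its statement does not repeat. The noise is independent
of $X$; the index function $\varphi$ is covered by $\nu-s$, where $\nu$ is the
qualification; and $\lambda\gtrsim n^{-b/(1+b)}$, where $b$ is the decay exponent of the
eigenvalues. We keep the second hypothesis and weaken the other two.

For scalar responses, the model was analysed by Holzleitner and Pereverzyev \cite{HP} with
operator monotone index functions. For infinite-dimensional responses the normal operator
is not compact, but it acts as composition with a trace class operator. This structure was
exploited by Mollenhauer, M\"ucke and Sullivan \cite{MMS} and by Meunier et al.\
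\cite{Meunier}. General index functions were treated in \cite{GSrev}, whose method is the
one followed in \cite{GS} and, under covariate shift, in \cite{HPPSS}. That method has
several stages. A Bernstein inequality and a Neumann series compare the empirical and
population operators on an event of high probability. The Cordes inequality \cite{Cordes}
transfers the comparison to fractional powers. The exponent $\nu-s$ is then split into its
fractional and integer parts, and the integer part is handled by a telescoping resolvent
identity.

We replace all of these stages by Lemma \ref{lem:power}, a deterministic inequality that
treats every exponent at once. The idea behind the lemma is classical: Lipschitz functions
of self-adjoint operators are Lipschitz in the Hilbert--Schmidt norm. See Kittaneh
\cite{Kittaneh}, and Maurer's eigenbasis proof in \cite[Lemma 7]{DRT}. Bauer, Pereverzev
and Rosasco \cite{BPR} used this fact for Lipschitz factors of the index function. We use a
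weighted form, which retains the effective dimension, and apply it only to powers of the
regularized covariance operator. The step of adding and subtracting a negative power of the
population operator is taken from \cite{GSrev,GS}, and the second moments are the usual
ones \cite{CDV}. The closest work in spirit is that of Mourtada and Rosasco \cite{MR}. They
bound the prediction error of ridge regression without concentration inequalities, using
exchangeability and operator convexity, and they also reach $\lambda\gtrsim1/n$. Their
argument is specific to the Tikhonov filter, and their bias bound does not improve with
$\varphi$.

\subsection{Contribution}
\emph{(i)} We prove \eqref{target} for all the regularization families, index functions
and exponents $s$ considered in \cite{GS}. The proof is self-contained and gives explicit
constants (Theorem \ref{thm:upper}).

\smallskip\noindent
\emph{(ii)} The same proof bounds the mean squared error. It gives \eqref{target} for all
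$\lambda\gtrsim1/n$, with no assumption on the eigenvalues. Some restriction on $\lambda$
is necessary, since \eqref{target} can fail at $\lambda=n^{-1-\gamma}$ for every $\gamma>0$
(Proposition \ref{prop:range}).

\smallskip\noindent
\emph{(iii)} We prove the lower bound \cite[Theorem 4.3]{GS} directly, without a packing
set or a multiple testing theorem (Theorem \ref{thm:lower}).

\subsection{Notations}
An unmarked $\|\cdot\|$ is the norm of a vector or the operator norm, and
$\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. We write $h\otimes y$ for the operator
$y'\mapsto\langle y,y'\rangle h$, and $\beta^\top$ for the adjoint of $\beta$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$ or $\lambda$.

\subsection{Organization}
Section \ref{sec:prelim} writes the model and the estimator in operator form. Section
\ref{sec:main} contains the assumptions and the upper bound, followed by the two lemmas
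that its proof uses. Section \ref{sec:lower} contains the lower bound.

\section{Model and Preliminaries}\label{sec:prelim}

Put $H=\mathbb{R}\oplus L^2(S_1)\oplus\dots\oplus L^2(S_1^p)$ and
$\chi=(1,X,X^{\otimes2},\dots,X^{\otimes p})\in H$. Regarded as an integral kernel, a slope
function is a Hilbert--Schmidt operator from $L^2(S_2)$ to $H$. We identify the space $\LL$
of slopes isometrically with the space of these operators. Then
$\|U\beta\|_{\LL}\le\|U\|\,\|\beta\|_{\LL}$ for every bounded operator $U$ on $H$, and
\eqref{model} reads
\[
Y=\Aop\beta^*+\epsilon,\qquad\text{where }\ \Aop\beta=\beta^\top\chi .
\]
Throughout Section \ref{sec:main} we assume that $\E[\epsilon\,|\,X]=0$ and
$\E[\|\epsilon\|^2\,|\,X]\le\sigma^2$. This holds if $\epsilon$ is centred, is independent
of $X$, and has $\E\|\epsilon\|^2=\sigma^2$.

Let $\chi_i,Y_i,\epsilon_i$ correspond to the $i$th observation, and define
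\[
\Gamma=\E[\chi\otimes\chi],\qquad
\Gamma_n=\frac1n\sum_{i=1}^n\chi_i\otimes\chi_i,\qquad
\N(\lambda)=\tr\big(\Gamma(\Gamma+\lambda I)^{-1}\big).
\]
Since $\chi\otimes(\beta^\top\chi)=(\chi\otimes\chi)\beta$, we have
$\Aop^*\Aop\beta=\Gamma\beta$. Hence $f(\Aop^*\Aop)\beta=f(\Gamma)\beta$ for every bounded
Borel function $f$. The empirical normal operator is related to $\Gamma_n$ in the same way.
The estimator of \cite{GS} is therefore
\[
\hat\beta_\lambda=g_\lambda(\Gamma_n)\,\frac1n\sum_{i=1}^n\chi_i\otimes Y_i .
\]
Here $g_\lambda:[0,\eta]\to\mathbb{R}$, $0<\lambda\le\eta$, is a regularization family of
qualification $\nu$. That is, with $r_\lambda(t)=1-tg_\lambda(t)$,
\[
|tg_\lambda(t)|\le A,\qquad |g_\lambda(t)|\le B/\lambda,\qquad
|r_\lambda(t)|\,t^\nu\le\omega_\nu\lambda^\nu\qquad(0<t\le\eta).
\]
If the qualification is infinite, $\nu$ may be any finite exponent. The value
$g_\lambda(0)$ does not affect the estimator, so we take it to be $0$. Put
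$K=\max\{A+B,\,2^\nu(1+A),\,2^\nu\omega_\nu\}$. Considering $t\le\lambda$ and $t>\lambda$
separately gives
\begin{equation}\label{filter}
(t+\lambda)\,|g_\lambda(t)|\le K,\qquad (1+t/\lambda)^\nu\,|r_\lambda(t)|\le K
\qquad(0\le t\le\eta).
\end{equation}
Finally, substituting the model into the estimator gives
\begin{equation}\label{decomp}
\hat\beta_\lambda-\beta^*=g_\lambda(\Gamma_n)\xi-r_\lambda(\Gamma_n)\beta^*,
\qquad \xi=\frac1n\sum_{i=1}^n\chi_i\otimes\epsilon_i .
\end{equation}

\section{Main Results}\label{sec:main}

We first list the assumptions, which are those of \cite{GS}.

\subsection{General source condition}
An \emph{index function} is a continuous non-decreasing function $\varphi$ on $[0,\eta]$
that vanishes exactly at $0$.

\begin{assumption}\label{as:1}
For an index function $\varphi$ and some $R>0$, the slope $\beta^*$ belongs to
$\Omega_{\varphi,R}=\{\varphi(\Aop^*\Aop)v:\|v\|_{\LL}\le R\}$.
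\end{assumption}

\begin{assumption}\label{as:2}
$\|X\|^2\le\kappa$ almost surely.
\end{assumption}

It follows that $\|\chi\|^2\le\tk^2:=\sum_{l=0}^p\kappa^l$. Thus $\Gamma$ is of trace
class, and the spectra of $\Gamma$ and $\Gamma_n$ lie in $[0,\tk^2]$. As usual, we take
$\eta\ge\tk^2$.

\begin{assumption}\label{as:3}
The nonzero eigenvalues of $\Gamma$ satisfy $b_0j^{-b}\le\mu_j\le b_1j^{-b}$ for all
$j\ge1$, where $b>1$ and $b_0,b_1>0$.
\end{assumption}

In this case
$\N(\lambda)\le\int_0^\infty b_1(b_1+\lambda x^b)^{-1}dx\lesssim\lambda^{-1/b}$.

\begin{definition}
A number $q>0$ \emph{covers} $\varphi$ if there is $c\in(0,1]$ such that
$c\,\varphi(t)\le(t/\lambda)^q\varphi(\lambda)$ whenever $0<\lambda\le t\le\eta$.
\end{definition}

For $t\le\lambda$ we have $\varphi(t)\le\varphi(\lambda)$. So if $q$ covers $\varphi$, then
\begin{equation}\label{cover}
(1+t/\lambda)^{-q}\varphi(t)\le\varphi(\lambda)/c\qquad(0\le t\le\eta).
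\end{equation}

We can now state the main theorem. Its proof uses only Lemmas \ref{lem:power} and
\ref{lem:moments}, which are proved below.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Let $\nu\ge1$ and $0\le s\le\frac12$, and
suppose that $\nu-s$ covers $\varphi$. For $n\ge1$ and $0<\lambda\le\eta$, put
\[
C_1=\frac{KR}{c},\qquad
C_2=2K\nu\tk R\varphi(\eta)+K\sigma\Big(1+\frac{\tk}{\sqrt{n\lambda}}\Big).
\]
Then
\begin{equation}\label{mean}
\Big(\E\|(\Aop^*\Aop)^s(\hat\beta_\lambda-\beta^*)\|_{\LL}^2\Big)^{1/2}
\le C_1\varphi(\lambda)\lambda^s+C_2\,\lambda^{s-\frac12}\sqrt{\frac{\N(\lambda)}{n}},
\end{equation}
and for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{prob}
\|(\Aop^*\Aop)^s(\hat\beta_\lambda-\beta^*)\|_{\LL}
\le C_1\varphi(\lambda)\lambda^s
+\frac{C_2}{\sqrt\delta}\,\lambda^{s-\frac12}\sqrt{\frac{\N(\lambda)}{n}} .
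\end{equation}
In particular, \eqref{target} holds whenever $\lambda\gtrsim1/n$.
\end{theorem}

\begin{proof}
Write $G=g_\lambda(\Gamma_n)$, $Q=r_\lambda(\Gamma_n)$ and
\begin{equation}\label{TW}
T=I+\Gamma/\lambda,\qquad T_n=I+\Gamma_n/\lambda,\qquad W=\|(T_n-T)T^{-1/2}\|_{\HS}.
\end{equation}
The operators $G$, $Q$, $T_n$ and $\Gamma_n$ commute with each other. Since
$t^s\le\lambda^s(1+t/\lambda)^s\le\lambda^s(1+t/\lambda)^{1/2}$, the decomposition
\eqref{decomp} gives
\begin{equation}\label{split}
\lambda^{-s}\|(\Aop^*\Aop)^s(\hat\beta_\lambda-\beta^*)\|_{\LL}
\le\underbrace{\|T^{1/2}G\xi\|_{\LL}}_{\text{Term-1}}
+\underbrace{\|T^sQ\beta^*\|_{\LL}}_{\text{Term-2}} .
\end{equation}

\noindent\textit{Estimation of Term-1.}
Given the inputs, the $\epsilon_i$ are independent and centred. Hence
\[
\E\big[\|T^{1/2}G\xi\|_{\LL}^2\,\big|\,X_1,\dots,X_n\big]
\le\frac{\sigma^2}{n^2}\sum_{i=1}^n\|T^{1/2}G\chi_i\|^2
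=\frac{\sigma^2}{n}\,\|T^{1/2}G\Gamma_n^{1/2}\|_{\HS}^2 .
\]
By \eqref{filter}, $\|T_nG\|\le K/\lambda$ and $\|G\Gamma_n^{1/2}\|\le K/\sqrt\lambda$.
Writing $T^{1/2}=T^{-1/2}T_n+T^{-1/2}(T-T_n)$, we obtain
\[
\|T^{1/2}G\Gamma_n^{1/2}\|_{\HS}
\le\frac K\lambda\,\|T^{-1/2}\Gamma_n^{1/2}\|_{\HS}+\frac{K}{\sqrt\lambda}\,W .
\]
Lemma \ref{lem:moments} and Minkowski's inequality now give
\begin{equation}\label{term1}
\big(\E\|T^{1/2}G\xi\|_{\LL}^2\big)^{1/2}
\le K\sigma\Big(1+\frac{\tk}{\sqrt{n\lambda}}\Big)\sqrt{\frac{\N(\lambda)}{n\lambda}} .
\end{equation}

\noindent\textit{Estimation of Term-2.}
Let $q=\nu-s$. Because $T_n^sQ=QT_n^\nu T_n^{-q}$, we have
\[
T^sQ=(T^s-T_n^s)\,Q+QT_n^\nu\,(T_n^{-q}-T^{-q})+QT_n^\nu\,T^{-q}.
\]
By \eqref{filter}, $Q$ and $QT_n^\nu$ have norm at most $K$. By Lemma \ref{lem:power}, the
two differences have norms at most $2sW$ and $2qW$. Moreover
$\|\beta^*\|_{\LL}\le R\varphi(\eta)$, and \eqref{cover} gives
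$\|T^{-q}\beta^*\|_{\LL}\le R\varphi(\lambda)/c$. Therefore
\begin{equation}\label{term2}
\|T^sQ\beta^*\|_{\LL}\le 2K\nu R\varphi(\eta)\,W+C_1\varphi(\lambda).
\end{equation}

By \eqref{term1}, \eqref{term2} and Lemma \ref{lem:moments}, the right side of
\eqref{split} is at most $C_1\varphi(\lambda)+Z$, where $Z\ge0$ and
$\E Z^2\le C_2^2\,\N(\lambda)/(n\lambda)$. This proves \eqref{mean}. Markov's inequality
for $Z^2$ proves \eqref{prob}. If $n\lambda$ is bounded below, then $C_2$ is bounded above,
and \eqref{prob} implies \eqref{target}.
\end{proof}

To recover \cite[Corollary 3.5]{GS}, put $\psi(x)=\varphi(x)x^{\frac12+\frac1{2b}}$. For
$n\ge\psi(\eta)^{-2}$, let $\lambda_n=\psi^{-1}(n^{-1/2})$. Then $\lambda_n\to0$ and
\begin{equation}\label{balance}
n\lambda_n\,\varphi(\lambda_n)^2=\lambda_n^{-1/b}.
\end{equation}

\begin{corollary}\label{cor:rate}
Add Assumption \ref{as:3} to the hypotheses of Theorem \ref{thm:upper}. Then, with
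probability at least $1-\delta$,
\[
\|(\Aop^*\Aop)^s(\hat\beta_{\lambda_n}-\beta^*)\|_{\LL}
\lesssim\delta^{-1/2}\,\varphi(\lambda_n)\lambda_n^s .
\]
The root mean squared error is $\lesssim\varphi(\lambda_n)\lambda_n^s$.
\end{corollary}

\begin{proof}
By \eqref{balance}, $n\lambda_n\ge\eta^{-1/b}\varphi(\eta)^{-2}$ and
$\N(\lambda_n)/(n\lambda_n)\lesssim\varphi(\lambda_n)^2$. Substitute these bounds into
\eqref{mean} and \eqref{prob}.
\end{proof}

For $\varphi(t)=t^r$ with $0<r\le\nu-s$, the rate is $n^{-b(r+s)/(1+b+2rb)}$.

\begin{remark}
The bracket in \eqref{target} does not appear in \eqref{prob}, because the first term
absorbs it. It can be restored if one wants $\delta^{-1/2}$ to multiply only the noise
level $\sigma$. This uses Pinelis' inequality \cite{Pinelis}, in the form stated in
\cite[Lemma 6]{HP}: if $\zeta_1,\dots,\zeta_n$ are independent copies of a Hilbert space
valued variable with $\|\zeta\|\le L$, then with probability at least $1-\delta$,
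\[
\Big\|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta\Big\|
\le\frac{2L\log(2/\delta)}{n}+\sqrt{\frac{2\,\E\|\zeta\|^2\log(2/\delta)}{n}} .
\]
Apply it at level $\delta/2$ to the variable $\zeta$ in the proof of Lemma
\ref{lem:moments}, with $L=\tk^2/\sqrt\lambda$. It bounds $\lambda^sW$ by twice the last
term of \eqref{target}. Insert this bound into \eqref{term2}, and apply Markov's inequality
at level $\delta/2$ to \eqref{term1}.
\end{remark}

It remains to prove the two lemmas. The notation is that of \eqref{TW}.

\begin{lemma}\label{lem:power}
For every real $\alpha\le\frac12$,
\[
\|T_n^\alpha-T^\alpha\|\le\|T_n^\alpha-T^\alpha\|_{\HS}\le2|\alpha|\,W .
\]
\end{lemma}

\begin{proof}
The function $x\mapsto x^{2\alpha}$ is $2|\alpha|$-Lipschitz on $[1,\infty)$. So for
$x,y\ge1$,
\[
|x^\alpha-y^\alpha|\le2|\alpha|\,|\sqrt x-\sqrt y|\le2|\alpha|\,|x-y|\,y^{-1/2}.
\]
If $T\phi=y\phi$, the spectral theorem for $T_n\ge I$ therefore gives
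\[
\|(T_n^\alpha-T^\alpha)\phi\|=\|(T_n^\alpha-y^\alpha)\phi\|
\le2|\alpha|\,y^{-1/2}\|(T_n-y)\phi\|=2|\alpha|\,\|(T_n-T)T^{-1/2}\phi\| .
\]
Square this and sum over an orthonormal basis of eigenvectors of $T$. Such a basis exists
because $\Gamma$ is compact and self-adjoint.
\end{proof}

\begin{lemma}\label{lem:moments}
Under Assumption \ref{as:2},
\[
\E\|T^{-1/2}\Gamma_n^{1/2}\|_{\HS}^2=\lambda\N(\lambda),\qquad
\E W^2\le\frac{\tk^2\N(\lambda)}{n\lambda}.
\]
\end{lemma}

\begin{proof}
The first expectation is $\E\tr(T^{-1}\Gamma_n)=\tr(T^{-1}\Gamma)=\lambda\N(\lambda)$. For
the second, let $\zeta=(\chi\otimes\chi)(\Gamma+\lambda I)^{-1/2}$. Then $\sqrt\lambda\,W$
is the Hilbert--Schmidt norm of the average of $n$ independent copies of $\zeta-\E\zeta$.
Hence
\[
n\lambda\,\E W^2\le\E\|\zeta\|_{\HS}^2
=\E\big[\|\chi\|^2\,\|(\Gamma+\lambda I)^{-1/2}\chi\|^2\big]\le\tk^2\N(\lambda).
\qedhere
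\]
\end{proof}

The statement of \cite[Theorem 3.4]{GS} places no explicit restriction on $\lambda$. The
next result shows that one is needed, and that the exponent in $\lambda\gtrsim1/n$ is the
best possible. It is not used elsewhere.

\begin{prop}\label{prop:range}
For every $\gamma>0$ there is a model satisfying Assumptions \ref{as:1}--\ref{as:3}, with
bounded noise independent of $X$, in which the following holds. For Tikhonov regularization
with $s=\frac12$, $\varphi(t)=\sqrt t$ and $\lambda=n^{-1-\gamma}$, and for every small
enough $\delta$, the bound \eqref{target} is false whatever the implied constant.
\end{prop}

\begin{proof}
Take $p=1$ and $\beta^*=0$. Let $(w_j)$ be an orthonormal basis of $L^2(S_1)$ and let $u$
be a unit vector in $L^2(S_2)$. Draw $J=j$ with probability $p_j=1/(j(j+1))$, and then draw
$X$ uniformly from $\pm w_J,\ \pm J^{-\gamma}w_J$. Independently, let $\epsilon=\pm u$ with
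equal probabilities. The operator $\Gamma$ is diagonal, with eigenvalues $1$ and
$p_j(1+j^{-2\gamma})/2$, so Assumption \ref{as:3} holds with $b=2$.

Let $n=m^2$ with $m\ge2$. Call an index $j\in(m,2m]$ \emph{good} if exactly two
observations have $J=j$, and these are $(X,Y)=(\tau w_j,u)$ and $(-\tau w_j,-u)$, where
$\tau=j^{-\gamma}$. This event has probability $n(n-1)(p_j/8)^2(1-p_j)^{n-2}$. Since
$\frac16\le np_j\le1$, that is at least an absolute constant $\pi_0>0$. The number of good
indices is at most $m$ and has mean at least $\pi_0m$. So it is at least $\pi_0m/2$ with
probability at least $\pi_0/2$.

The Tikhonov estimator minimizes
$\sum_i\|Y_i-\beta^\top\chi_i\|^2+n\lambda\|\beta\|_{\LL}^2$. Let $j$ be good, let $z$ be
the coefficient of $w_j\otimes u$ in $\beta$, and let $z_0=\langle\beta_0,u\rangle$. The
terms that contain $z$ are
\[
(1-z_0-\tau z)^2+(-1-z_0+\tau z)^2+n\lambda z^2=2z_0^2+2(1-\tau z)^2+n\lambda z^2 .
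\]
As $n\lambda=m^{-2\gamma}$, the minimizer has $z=2\tau/(2\tau^2+n\lambda)\asymp m^\gamma$.
Thus, with probability at least $\pi_0/2$,
\[
\|\Gamma^{1/2}\hat\beta_\lambda\|_{\LL}^2\gtrsim m\cdot m^{-2}\cdot m^{2\gamma}
=n^{\gamma-1/2}.
\]
For fixed $\delta<\pi_0/2$, however, the square of the right side of \eqref{target} is
$O(n^{(\gamma-1)/2}+n^{\gamma-1})=o(n^{\gamma-1/2})$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that no estimator improves on the rate in Corollary \ref{cor:rate}. The proof in
\cite{GS} combines the Varshamov--Gilbert bound with a theorem on testing many hypotheses
\cite[Theorem 2.5]{Tsybakov}. We average over a Euclidean ball instead. Volume ratios were
used in place of packings by Duchi and Wainwright \cite{DW}, and truncating the likelihood
ratio is a standard device for strong converses in information theory; see \cite{VJ} for
the use of such converses in estimation. Assumption \ref{as:2} is not needed in this
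section. It suffices that $\E\|\chi\|^2<\infty$ and $\eta\ge\|\Gamma\|$.

\subsection{The likelihood ratio for Gaussian noise}
Fix a unit vector $u\in L^2(S_2)$ and $\sigma>0$. Suppose that $\epsilon$ is independent of
$X$, and that its coordinate along $u$ is $N(0,\sigma^2)$ and independent of its component
orthogonal to $u$. The Gaussian white noise used in \cite{GS} has these properties. So does
a Gaussian multiple of $u$, which also satisfies the noise condition of Section
\ref{sec:prelim}.

For $\theta\in H$, let $P_\theta$ be the law of the sample when $\beta^*=\theta\otimes u$.
The parameter enters only through the coordinates
$\langle Y_i,u\rangle=\langle\theta,\chi_i\rangle+\langle\epsilon_i,u\rangle$. Hence
\[
\ell_\theta:=\log\frac{dP_\theta}{dP_0}
=\frac1{\sigma^2}\sum_{i=1}^n\langle\theta,\chi_i\rangle\langle Y_i,u\rangle-\frac V2,
\qquad V=\frac1{\sigma^2}\sum_{i=1}^n\langle\theta,\chi_i\rangle^2 .
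\]
Under $P_\theta$ and given the inputs, $\ell_\theta$ has law $N(V/2,V)$. Therefore
\begin{equation}\label{llr}
\E_\theta|\ell_\theta|\le\E\big(V/2+\sqrt V\big)\le\tfrac12+\E V
=\tfrac12+n\sigma^{-2}\langle\Gamma\theta,\theta\rangle .
\end{equation}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:3} hold, let $\varphi$ be any index function, and let
$0\le s\le\frac12$. There is a constant $C_0$ such that, for all $n$ with
$\lambda_n\le2^{-b}b_0$, all $a\in(0,1)$ and every estimator $\hat\beta$,
\[
\sup_{\beta^*\in\Omega_{\varphi,R}}
\mathbb{P}\Big\{\|(\Aop^*\Aop)^s(\hat\beta-\beta^*)\|_{\LL}
\ge aR\,\varphi(\lambda_n)\lambda_n^s\Big\}
\ge1-\frac{2C_0}{\log(1/a)}-\sqrt a .
\]
Consequently,
\[
\lim_{a\to0}\,\liminf_{n\to\infty}\,\inf_{\hat\beta}\sup_{\beta^*\in\Omega_{\varphi,R}}
\mathbb{P}\Big\{\|(\Aop^*\Aop)^s(\hat\beta-\beta^*)\|_{\LL}
\ge a\,\varphi(\lambda_n)\lambda_n^s\Big\}=1 .
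\]
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_n$ and $M=\lfloor\frac12(b_0/\lambda)^{1/b}\rfloor$. Then $M\ge1$,
and so $M\ge\frac14(b_0/\lambda)^{1/b}$. For $M<j\le2M$, Assumption \ref{as:3} gives
$\lambda\le\mu_j\le4^b(b_1/b_0)\lambda$. Let $F\subset H$ be the span of the corresponding
$M$ eigenvectors. Let $\mathcal{B}$ be the ball in $F$ with centre $0$ and radius
$\rho=R\varphi(\lambda)$.

Let $\theta\in\mathcal{B}$. Since $\varphi(\mu_j)\ge\varphi(\lambda)$ for $M<j\le2M$, we
have $\theta\otimes u\in\Omega_{\varphi,R}$. By \eqref{balance},
\[
n\langle\Gamma\theta,\theta\rangle\lesssim n\lambda\varphi(\lambda)^2=\lambda^{-1/b}
\lesssim M .
\]
So \eqref{llr} gives $\E_\theta|\ell_\theta|\le C_0M$, where $C_0$ depends only on
$b,b_0,b_1,R$ and $\sigma$.

Let $\hat\theta$ be the orthogonal projection of $\hat\beta u\in H$ onto $F$. Then
\[
\|(\Aop^*\Aop)^s(\hat\beta-\theta\otimes u)\|_{\LL}
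\ge\|\Gamma^s(\hat\beta u-\theta)\|\ge\lambda^s\|\hat\theta-\theta\| .
\]
It therefore suffices to find $\theta\in\mathcal{B}$ for which the event
$E_\theta=\{\|\hat\theta-\theta\|<a\rho\}$ has small $P_\theta$-probability. For $t>0$,
split this event according to whether $\ell_\theta>tM$. Markov's inequality and a change of
measure give
\[
P_\theta(E_\theta)\le\frac{C_0}{t}+e^{tM}P_0(E_\theta).
\]
For each sample, the points $\theta$ for which $E_\theta$ occurs lie in a ball of radius
$a\rho$ in $F$. They thus fill at most a fraction $a^M$ of the volume of $\mathcal{B}$. By
Fubini's theorem, the average of $P_0(E_\theta)$ over $\mathcal{B}$ is at most $a^M$.
Taking $t=\frac12\log(1/a)$, we conclude that
\[
\inf_{\theta\in\mathcal{B}}P_\theta(E_\theta)\le\frac{2C_0}{\log(1/a)}+a^{M/2}
\le\frac{2C_0}{\log(1/a)}+\sqrt a . \qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} gives \cite[Theorem 4.3]{GS}, with the inner limit read as a lower
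limit, as it is in the proof given there. The supremum may be enlarged from
$\Omega_{\varphi,R}$ to $\LL$, which is how it is written in \cite{GS}. Together, Corollary
\ref{cor:rate} and Theorem \ref{thm:lower} show that $\varphi(\lambda_n)\lambda_n^s$ is the
minimax rate over $\Omega_{\varphi,R}$ whenever $\nu-s$ covers $\varphi$.
\end{remark}

\end{document}
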